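# Cover Times and the Cost of Replacing Advice by Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Böckenhauer, Geulen, Komm, and Unger turn an online algorithm with advice for a task system into a randomized algorithm by treating the advice strings as experts and switching between them. Their analysis bounds the cost of every switch by one constant. We ask for the best possible guarantee when this cost depends on the two experts involved.

Suppose that the initial expert is prescribed, that a bound $L$ on the cost of the best expert is known, and that the switching costs are the hitting times of an irreducible Markov chain, reversible or not. We prove that the optimal worst-case expected cost is exactly the expected time until the chain has spent more than $\pi(x)L$ in every state $x$, where $\pi$ is its stationary distribution. For $L=0$, this is the cover time. An analogous identity holds for all resistance metrics, including all trees. In both cases, the value is $L+(2M+o(1))\sqrt L$ as $L\to\infty$, where $M$ is the expected maximum of a Gaussian process determined by the costs. For resistance metrics, we deduce that randomizing a $\gamma$-competitive algorithm with constant advice loses $\Theta(M\sqrt{(\gamma-1)\mathrm{Opt}})$ in the worst case, up to an additive constant. As a by-product, expected cover times are monotone in the hitting times.

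## 1 Introduction

An online algorithm has to answer each request before it sees the next one, and competitive analysis compares its cost to the offline optimum $\mathrm{Opt}$. Two resources can improve its performance: random bits, and advice bits written by an oracle that knows the input [8]. Advice can stand in for a good choice of random bits. The converse requires assumptions on the problem.

Böckenhauer, Geulen, Komm, and Unger [7] prove such a converse for task systems. An algorithm that reads $\rho$ advice bits is a family of $N\le 2^\rho$ deterministic algorithms, called experts. They assume that every expert pays at most 1 per step and that a switch between experts costs at most $B\ge1$. Given a sufficiently large bound $L$ on the cost of the best expert, the shrinking dartboard algorithm [13] then pays at most $L+5\sqrt{BL\ln N}$. From a $\gamma$-competitive algorithm with advice, they obtain a randomized algorithm of expected cost
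$$\gamma\,\mathrm{Opt}+25\sqrt{B\rho\gamma\,\mathrm{Opt}}+O(1).$$

Closely related results are due to Blum and Burch [6] for combining algorithms for metrical task systems, and to Mikkelsen [16] for sublinear advice. For uniform switching costs, the optimal order of the regret is well understood; see Altschuler and Talwar [3]. Azimzadeh and Bayraktar [4] study adaptive adversaries, whereas ours are oblivious.

In this paper, we determine how far the construction can be improved. We replace $B$ by a cost $\delta(x,y)$ for switching from expert $x$ to expert $y$, which need not be symmetric. We consider a class of costs that we call *Markovian*. It contains the hitting times of all irreducible Markov chains, all resistance metrics, and all costs sufficiently close to uniform ones. For this class, we prove the following.

- If $L$ is known and the initial expert is prescribed, we find the optimal expected cost exactly, for every $N$ and $L$ (Theorem 1). The worst case is approached by an adversary that runs the underlying Markov chain and charges the expert at its current position.
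- For fixed $\delta$, the optimal regret is $(2M+o(1))\sqrt L$, where $M$ is an expected Gaussian maximum (Theorem 2). For symmetric $\delta$, the square root of the optimal cost is $\sqrt L+M\pm3\sqrt{\max\delta}$ for every $L$ (Theorem 3).
- For symmetric $\delta$ and constant advice, the additive loss of the transformation can be reduced to $13M\sqrt{(\gamma-1)\mathrm{Opt}}+O(1)$. For $\gamma>1$, no transformation can replace 13 by a constant below 2 (Theorems 5 and 6).

Our upper bounds simulate the experts on the current request before choosing one of them. This is possible in a known task system, but not in the black-box learning model of [7]. The lower bounds hold in both settings. We do not bound running time or the number of random bits.

The closest earlier exact result is due to Abernethy, Warmuth, and Yellin [2]; see also [1]. They show that, without switching costs, the value of the experts game with a loss budget is a coupon collector's time. We adopt their idea of deriving the player from a random adversary. Resistance metrics and hitting times were used as costs in online problems by Coppersmith et al. [10] and Tetali [17]. There, the random walk is the algorithm, whereas here it is the adversary. Our main technical step is a monotonicity property of its excursions (Lemma 5).

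The identity also has consequences for Markov chains. Ding, Lee, and Peres [11] compare the cover times of reversible chains through their commute times, up to a universal constant. We obtain a comparison through hitting times with constant 1 and without reversibility (Theorem 4).

Section 2 introduces the model, and Section 3 proves the exact formula. Section 4 applies it to regret and to cover times. Section 5 removes the knowledge of $L$, and Section 6 gives the lower bound for competitive algorithms with advice.

## 2 Preliminaries

We first recall the setting of [7] and then isolate the game behind the transformation.

**Definition 1 (Task Systems).** *A* task system *consists of sets of requests, answers, and states, an initial state $s_0$, and nonnegative cost functions $d$ and $p$. On request $r^t$, an algorithm chooses a state $S^t$ and an answer $A^t$, and pays $d(S^{t-1},S^t)+p(r^t,S^t,A^t)$. Either function may take the value $\perp$, which marks a choice as infeasible.*

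**Definition 2 (Algorithms with Constant Advice).** *An* algorithm $\mathtt A$ with constant advice *is a finite family $(\mathtt A_x)_{x\in\mathcal E}$ of feasible deterministic online algorithms, its* experts. *Its cost $C_{\mathtt A}$ on an instance is the least cost of an expert. It is* $\gamma$-competitive *if $C_{\mathtt A}\le\gamma\,\mathrm{Opt}+\alpha$ on all instances for some constant $\alpha$, and* strictly *so if $\alpha=0$.*

Throughout, $N=|\mathcal E|\ge2$, and $\delta\colon\mathcal E\times\mathcal E\to\mathbb R_{\ge0}$ satisfies $\delta(x,x)=0$. We write $\Delta=\max\delta$, and $\mathbf 1_x$ for the indicator vector of $x$. The state of $\mathtt A_x$ after step $t$ is $S_x^t$.

**Assumption 1 (Pairwise Bounded Switching Costs).** *For all instances, steps $t$, and experts $x,y$, the change from $S_x^{t-1}$ to $S_y^t$ is feasible, and*
$$d(S_x^{t-1},S_y^t)\le\delta(x,y)+d(S_y^{t-1},S_y^t).$$

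The switching assumption of [7] implies this for the *uniform* costs $\delta(x,y)=B$, $x\ne y$.

**Definition 3 (Switching Game).** *A player starts at a given expert $e^0=x_0$. In step $t$, it sees a vector $c^t\in\mathbb R_{\ge0}^{\mathcal E}$, chooses $e^t$, and pays $\delta(e^{t-1},e^t)+c^t(e^t)$. The finite sequence of vectors is fixed in advance.*

*For a* budget vector *$b\in\mathbb R^{\mathcal E}$, expert $x$ is* alive *if $b(x)\ge0$, and $b$ is* admissible *if some expert is alive. A sequence* respects *$b$ if $b-\sum_tc^t$ is admissible. The* value *$V(b)$ is the infimum, over randomized players that know $b$, of the supremum of the expected cost over sequences that respect $b$. We write $V(L)$ if all budgets equal $L\ge0$.*

Under Assumption 1, every player yields a randomized algorithm that pays no more than the player does. This algorithm lets $c^t(x)$ be the cost of $\mathtt A_x$ in step $t$ and copies the state and answer of $\mathtt A_{e^t}$.

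The generator $Q$ of a continuous-time Markov chain acts on functions by $(Qf)(z)=\sum_{y\ne z}Q(z,y)(f(y)-f(z))$.

**Definition 4 (Markovian Switching Costs).** *The costs $\delta$ are* Markovian *if there are an irreducible generator $Q$ on $\mathcal E$ and a vector $\kappa$ such that*
$$Q\,\delta(\cdot,x)=\mathbf 1_x-\kappa\qquad\text{for all }x\in\mathcal E,\tag{1}$$
*and if, in addition, $\kappa\ge0$ or $\delta$ is symmetric.*

**Lemma 1.** *The following costs are Markovian.*

1. *The expected hitting times $H(x,y)$ of an irreducible Markov chain.*
2. *Half the effective resistances $R(x,y)$ of a connected electrical network.*
3. *All costs sufficiently close to uniform costs with $B>0$.*

*Proof.* For the first claim, let $G$ be the generator and $\pi$ the stationary distribution. For a discrete-time chain $P$, take $G=P-I$, which preserves expected hitting and cover times. We have $(GH(\cdot,x))(z)=-1$ for $z\ne x$. Since $\pi G=0$, the value at $x$ is $1/\pi(x)-1$. Hence (1) holds with $Q(z,y)=\pi(z)G(z,y)$ and $\kappa=\pi$.

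For the second, let the rates of $Q$ be the conductances, and let $K$ be the pseudoinverse of $-Q$. Then $R(z,x)=K(z,z)+K(x,x)-2K(z,x)$ and $-QK(\cdot,x)=\mathbf 1_x-1/N$. Thus $QR(\cdot,x)/2-\mathbf 1_x$ does not depend on $x$.

For the third, regard $\delta$ as a matrix and put
$$\kappa=\frac{\delta^{-1}\mathbf 1}{\mathbf 1^{\top}\delta^{-1}\mathbf 1},\qquad Q=(I-\kappa\mathbf 1^{\top})\delta^{-1}.$$
Then $Q\mathbf 1=0$ and (1) holds. At uniform costs, $\kappa=1/N$ and the off-diagonal entries of $Q$ equal $1/(NB)$. These quantities remain defined and positive nearby. □

The second class contains every metric induced on a subset of a weighted tree, since network reduction preserves resistances. Not every metric is Markovian. On the 4-cycle, $\delta(\cdot,1)+\delta(\cdot,3)=\delta(\cdot,2)+\delta(\cdot,4)$, which contradicts (1).

From now on, $\delta$ is Markovian. The *walk* $(Z_s)_{s\ge0}$ is the right-continuous chain with generator $Q$, and $\ell_s(x)$ is the time it spends at $x$ up to time $s$. For a stopping time $\tau$ of finite mean, Dynkin's formula and (1) give
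$$\mathbf E_z\Big[\int_0^\tau\kappa(Z_s)\,ds\Big]=\delta(z,x)+\mathbf E_z\big[\ell_\tau(x)-\delta(Z_\tau,x)\big].\tag{2}$$

**Lemma 2.** *The uniform distribution is stationary for $Q$, we have $\sum_x\kappa(x)=1$, and $\delta$ satisfies the triangle inequality. Let $x\ne y$, and let $h(z)$ be the probability that the walk from $z$ visits $x$ before $y$. Then $\delta(x,y)+\delta(y,x)>0$, and*
$$h(z)\,\delta(x,y)\le\delta(z,y),\qquad (Qh)(y)\,\delta(x,y)\le1.\tag{3}$$

*Proof.* Multiplying (1) by the stationary distribution $\pi$ of $Q$ gives $\pi(x)=\langle\pi,\kappa\rangle$ for all $x$. This proves the first two claims.

The function $f=\delta(\cdot,y)-\delta(\cdot,x)$ satisfies $Qf=\mathbf 1_y-\mathbf 1_x$. It is thus harmonic outside $\{x,y\}$, and
$$\delta(z,y)-\delta(z,x)=\big(\delta(x,y)+\delta(y,x)\big)h(z)-\delta(y,x).\tag{4}$$
Since $h\le1$, the triangle inequality follows. Applying $Q$ at $y$ gives $(\delta(x,y)+\delta(y,x))(Qh)(y)=1$. This proves positivity and the second inequality in (3).

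If $\kappa\ge0$, the first inequality follows from (2) for the point $y$ and the hitting time of $\{x,y\}$. If $\delta$ is symmetric, (4) gives $2h(z)\delta(x,y)=\delta(z,y)+\delta(x,y)-\delta(z,x)\le2\delta(z,y)$. □

Let $\delta_0=\min_{x\ne y}(\delta(x,y)+\delta(y,x))$. Any $N$ consecutive switches contain a cycle, and so cost at least $\delta_0$. A sequence of experts with total switching cost $C$ therefore makes at most
$$N(1+C/\delta_0)\tag{5}$$
switches.

## 3 The Value of the Switching Game

In this section, we show that the walk is a worst possible adversary. Fix an admissible $b$. Expert $x$ is *exhausted* at time $\inf\{s:\ell_s(x)>b(x)\}$. Let $\sigma$ be the largest of these times, and define
$$\Phi_b(z)=\mathbf E_z\Big[\int_0^\sigma\kappa(Z_s)\,ds\Big].$$
The time $\sigma$ has finite mean, and $\ell_\sigma(Z_\sigma)=b(Z_\sigma)$. We begin with the lower bound.

**Lemma 3.** *We have $V(b)\ge\Phi_b(x_0)$, even if all cost vectors must lie in $[0,1]^{\mathcal E}$.*

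*Proof.* Let $0<\varepsilon\le1$, and start the walk at $x_0$. Put $s_t=\min\{t\varepsilon,\sigma\}$, $T=\lceil\sigma/\varepsilon\rceil$, and $a^t=\ell_{s_t}-\ell_{s_{t-1}}$. Let $c^t$ be $a^t$ with its entries rounded down to multiples of $\varepsilon^2$. The sequence $c^1,\dots,c^T$ respects $b$, because expert $Z_\sigma$ stays within its budget.

Consider a player whose expected cost is at most $U$ on all sequences in $[0,1]^{\mathcal E}$ that respect $b$. Its position $e^{t-1}$ is determined by its random bits and the walk up to time $s_{t-1}$. Applying (2) between $s_{t-1}$ and $s_t$, and then the triangle inequality, we obtain
$$\begin{aligned}
\mathbf E\Big[\int_{s_{t-1}}^{s_t}\kappa(Z_s)\,ds\Big]
&=\mathbf E\big[a^t(e^{t-1})+\delta(Z_{s_{t-1}},e^{t-1})-\delta(Z_{s_t},e^{t-1})\big]\\
&\le\mathbf E\big[a^t(e^{t-1})+\delta(e^{t-1},e^t)+\delta(Z_{s_{t-1}},e^{t-1})-\delta(Z_{s_t},e^t)\big].
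\end{aligned}$$
Here $e^t=e^T$ for $t>T$. The expressions inside the expectations are bounded and vanish for $t>T$, so we may sum over $t$. The last two terms telescope to $-\delta(Z_\sigma,e^T)\le0$.

If the player does not switch in step $t$, then $a^t(e^{t-1})\le c^t(e^t)+\varepsilon^2$. In any case, $a^t(e^{t-1})\le\varepsilon$. By (5),
$$\Phi_b(x_0)\le U+\varepsilon\,\mathbf E[\sigma]+\varepsilon^2+\varepsilon N(1+U/\delta_0).$$
Letting $\varepsilon\to0$ completes the proof. □

For the upper bound, the player follows the vector
$$\mu_b=\kappa+Q\Phi_b.$$
Its entries sum to 1 by Lemma 2. We need two further properties: the entries are nonnegative, and charging an expert moves probability away from that expert only. Both follow from a decomposition of the walk into excursions.

Let $y$ be alive, put $q=-Q(y,y)$, and start the walk at $y$. Its excursions away from $y$ are independent and identically distributed. The values of $\ell(y)$ at which they begin form an independent Poisson process of rate $q$. We use three random variables.

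- $\Pi$ is the number of excursions that begin while $\ell(y)\le b(y)$. It is Poisson with mean $q\,b(y)$.
- $J$ is the number of excursions needed to exhaust all experts other than $y$.
- $D=\delta(z,y)$, where $z$ is the last of these experts to be exhausted. If $J=0$, then $D=0$.

Note that $\Pi$ is independent of $(J,D)$.

**Lemma 4.** *If $y$ is not alive, then $\mu_b(y)=0$. If $y$ is alive, then*
$$\mu_b(y)=\frac{\partial\Phi_b(y)}{\partial b(y)}=\mathbf{Pr}[J\le\Pi]+q\,\mathbf E\big[D\cdot\mathbf 1\{J=\Pi+1\}\big],\tag{6}$$
*where the derivative is taken from the right at $b(y)=0$. In particular, $\mu_b$ is a probability distribution.*

*Proof.* If $y$ is not alive, time spent at $y$ does not help to exhaust any expert. Conditioning on the first jump gives $(Q\Phi_b)(y)=-\kappa(y)$.

Now let $y$ be alive. By (2),
$$F(z):=\mathbf E_z\big[\ell_\sigma(y)-\delta(Z_\sigma,y)\big]=\Phi_b(z)-\delta(z,y).$$
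Hence $F(y)=\Phi_b(y)$ and, by (1), $\mu_b(y)=1+(QF)(y)$.

Start the walk at $y$. If $J\le\Pi$, then $Z_\sigma=y$ and $\ell_\sigma(y)=b(y)$. Otherwise $\delta(Z_\sigma,y)=D$, and $\ell_\sigma(y)$ exceeds $b(y)$ by $J-\Pi$ exponential waiting times of mean $1/q$. Therefore
$$F(y)=b(y)+\mathbf E[\varphi(\Pi)],\qquad\text{where}\quad\varphi(n)=\mathbf E\big[(J-n)^+/q-D\cdot\mathbf 1\{J>n\}\big].$$
Starting instead at $z\ne y$ with probability $Q(y,z)/q$ amounts to one extra excursion at $\ell(y)=0$. So
$$\sum_{z\ne y}\frac{Q(y,z)}qF(z)=b(y)+\mathbf E[\varphi(\Pi+1)].$$
It follows that $\mu_b(y)=1+q\,\mathbf E[\varphi(\Pi+1)-\varphi(\Pi)]$. The function $\varphi$ is bounded and does not depend on $b(y)$. Differentiating the Poisson probabilities thus shows that this expression is the derivative of $F(y)$. Finally,
$$\varphi(n+1)-\varphi(n)=-\mathbf{Pr}[J>n]/q+\mathbf E\big[D\cdot\mathbf 1\{J=n+1\}\big],$$
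which gives (6). □

**Lemma 5.** *Let $a\ge0$, and let $b'=b-a\mathbf 1_x$ be admissible. Then $\mu_{b'}(y)\ge\mu_b(y)$ for all $y\ne x$.*

*Proof.* We may assume that $y$ is alive. Use the same walk for both budget vectors, and let $J'$ and $D'$ be the variables for $b'$. Then $J'\le J$, and $\Pi$ is unchanged. Condition on $\Pi$ and the first $\Pi$ excursions. We compare the conditional contributions to (6), with $h$ as in Lemma 2.

*Case 1: $J\le\Pi$.* Both contributions equal 1.

*Case 2: $J'\le\Pi<J$.* The contribution for $b'$ is 1. For $b$, the only expert other than $y$ that remains to be exhausted is $x$. So $D=\delta(x,y)$, and $J=\Pi+1$ requires the next excursion to visit $x$. Such a visit has probability $(Qh)(y)/q$. By (3), the contribution for $b$ is at most 1.

*Case 3: $\Pi<J'$.* Only the second term of (6) contributes, and $J=\Pi+1$ implies $J'=\Pi+1$. Suppose that $J'=\Pi+1$, and stop this excursion when all experts other than $y$ are exhausted for $b'$. Let $z$ be the position of the walk, so that $D'=\delta(z,y)$.

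If these experts are now also exhausted for $b$, then $J=J'$ and $D=D'$. Otherwise only $x$ remains. Then $D=\delta(x,y)$, and $J=\Pi+1$ requires the walk to visit $x$ before $y$. By the strong Markov property and (3), the conditional expectation of $D\cdot\mathbf 1\{J=\Pi+1\}$ is at most
$$h(z)\,\delta(x,y)\le\delta(z,y)=D'.\qquad\square$$

We now define a potential. By (1), $Q$ annihilates the function $z\mapsto\Phi_b(z)-\sum_x\mu_b(x)\delta(z,x)$. Since $Q$ is irreducible, this function is a constant $W(b)$. That is,
$$\Phi_b(z)=W(b)+\sum_x\mu_b(x)\,\delta(z,x)\qquad\text{for all }z.\tag{7}$$
For distributions $\mu$ and $\nu$, let $\operatorname{tr}(\mu,\nu)$ be the least expected value of $\delta$ over their couplings. It is continuous and satisfies the triangle inequality.

**Lemma 6.** *Let $c\ge0$, and let $b-c$ be admissible. There is a distribution $\nu$ with*
$$\operatorname{tr}(\mu_b,\nu)+\langle\nu,c\rangle+\operatorname{tr}(\nu,\mu_{b-c})\le W(b)-W(b-c).\tag{8}$$
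*Moreover, $W\ge0$ on admissible vectors.*

*Proof.* First let $c=a\mathbf 1_y$ and $b'=b-c$. By Lemma 5, we obtain $\mu_{b'}$ from $\mu_b$ by moving mass out of $y$ only, at cost
$$m=\sum_x\big(\mu_{b'}(x)-\mu_b(x)\big)\delta(y,x).$$
Equation (7) at $z=y$ and Lemma 4 give
$$W(b)-W(b')=m+\Phi_b(y)-\Phi_{b'}(y)=m+\int_0^a\mu_{b-s\mathbf 1_y}(y)\,ds\ge m+a\,\mu_{b'}(y).$$
The integral formula remains valid if $y$ ceases to be alive, since $\Phi_b(y)$ is constant in $b(y)$ for $b(y)\le0$. The inequality holds because the integrand is nonincreasing, again by Lemma 5. So $\nu=\mu_{b'}$ satisfies (8).

For general $c$, we adapt the passage from continuous to discrete time in [9]. Split $c$ into $n$ rounds, each of which charges $c(y)/n$ to every expert $y$ in turn. Place a token according to $\mu_b$, and move it as above before each charge. Its expected payment for moves and charges is at most $W(b)-W(b-c)$. By (5), its number $S$ of switches has expectation bounded independently of $n$.

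Let $u$ minimize $c$ among the experts visited by the token, and let $\nu$ be the law of $u$. By the triangle inequality, the two transport terms in (8) sum to at most the token's expected switching cost. In each round without a switch, the token is charged at least $c(u)/n$. Hence (8) holds up to an error of $\mathbf E[S]\,\|c\|_\infty/n$. As $n$ is arbitrary, a minimizer of the left-hand side of (8) satisfies it without error.

In particular, lowering budgets does not increase $W$. Lower them until only one expert $y$ is alive, with budget 0. Then $\mu_b=\mathbf 1_y$ and $\Phi_b(y)=0$, so $W(b)=0$. □

Algorithm 1 states the resulting player.

**Algorithm 1** (`Cover`)

```
1: b⁰ = b, and ν⁰ is the point mass at x₀
2: for t = 1, 2, ... do
3:     receive cᵗ and set bᵗ = bᵗ⁻¹ − cᵗ
4:     let νᵗ minimize the left-hand side of (8) for bᵗ⁻¹ and cᵗ
5:     draw eᵗ, given eᵗ⁻¹, from an optimal coupling of νᵗ⁻¹ and νᵗ
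6: end for
```

**Theorem 1.** *For all Markovian switching costs, all admissible $b$, and every initial expert $x_0$,*
$$V(b)=\Phi_b(x_0),$$
*and* `Cover` *attains this value.*

*Proof.* On a sequence of length $T$ that respects $b$, the expected cost of `Cover` is $\sum_t(\operatorname{tr}(\nu^{t-1},\nu^t)+\langle\nu^t,c^t\rangle)$. Route the $t$th transport through $\mu_{b^{t-1}}$ and sum (8). The cost is then at most
$$\operatorname{tr}(\mathbf 1_{x_0},\mu_b)+W(b)-W(b^T)\le\sum_x\mu_b(x)\delta(x_0,x)+W(b)=\Phi_b(x_0).$$
Lemma 3 gives the reverse inequality. □

**Corollary 1.** *Let $\delta$ be the hitting times of an irreducible continuous-time chain with stationary distribution $\pi$. Then $V(L)$ is the expected time, starting from $x_0$, until this chain has spent more than $\pi(x)L$ in every state $x$. In particular, $V(0)$ is its expected cover time.*

*Proof.* In Lemma 1, the walk is the given chain with its holding times at $x$ divided by $\pi(x)$. As $\kappa=\pi$, the integral $\int\kappa(Z_s)\,ds$ measures the time of the given chain. □

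Under Assumption 1, we thus obtain a randomized algorithm that pays at most $V(L)$ in expectation whenever $C_{\mathtt A}\le L$. In general, this is optimal up to the cost $\Delta$ of one move. To see this, take the task system with states $\mathcal E\cup\{s_0\}$, transition costs $\delta$, a free first move, and no return to $s_0$. Its requests are the vectors in $[0,1]^{\mathcal E}$, and $\mathtt A_x$ stays at $x$. Any algorithm for this system becomes a player by paying for its first move.

## 4 Two Applications

We first use the walk to evaluate the game, and then use the game to compare walks.

### 4.1 The Optimal Regret

Let $(\eta_x)_{x\in\mathcal E}$ be the centered Gaussian vector with $\eta_{x_0}=0$ and
$$\mathbf E\big[(\eta_x-\eta_y)^2\big]=\tfrac12\big(\delta(x,y)+\delta(y,x)\big).$$
Its existence is part of the next proof. Put $M=\mathbf E[\max_x\eta_x]$. This number is positive and does not depend on $x_0$.

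Start the walk at $x_0$ with all budgets equal to $L$, and put $\theta=\ell_\sigma(x_0)\ge L$. Let $\Lambda_t$ be the vector $\ell$ at the moment when $\ell(x_0)$ reaches $t>0$. Theorem 1, equation (2), and the definition of $\sigma$ give
$$\mathbf E[\theta]-\Delta\le V(L)\le\mathbf E[\theta],\qquad\{\theta\ge t\}=\{\min_x\Lambda_t(x)\le L\}.\tag{9}$$

**Theorem 2.** *For fixed Markovian switching costs, $V(L)=L+(2M+o(1))\sqrt L$ as $L\to\infty$.*

*Proof.* Let $g(z,y)$ be the expected time that the walk from $z$ spends at $y$ before hitting $x_0$. Comparing (2) for the points $y$ and $x_0$ yields
$$g(z,y)=\delta(z,x_0)+\delta(x_0,y)-\delta(z,y).$$
Apart from the coordinate $\Lambda_t(x_0)=t$, the process $\Lambda$ is compound Poisson with rate $q=-Q(x_0,x_0)$. Its jumps are the occupation vectors $Y$ of the excursions, which have finite moments of all orders. For $x,y\ne x_0$, equation (1) and the Markov property give
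$$q\,\mathbf E[Y(y)]=(Qg(\cdot,y))(x_0)=1,\qquad q\,\mathbf E[Y(x)Y(y)]=g(x,y)+g(y,x).$$
Thus $\mathbf E[\Lambda_t(x)]=t$ and $\operatorname{Var}(\Lambda_t(x)-\Lambda_t(y))=2t(\delta(x,y)+\delta(y,x))$ for all $x,y$. By the central limit theorem, $(\Lambda_t-t\mathbf 1)/\sqrt t$ converges in distribution to $2\eta$. By (9),
$$\frac{\mathbf E[\theta]-L}{\sqrt L}=\int_0^\infty\mathbf{Pr}\big[\min_x\Lambda_{L+s\sqrt L}(x)\le L\big]\,ds\ \longrightarrow\ \int_0^\infty\mathbf{Pr}\big[\min_x2\eta_x\le-s\big]\,ds=2M.$$
To justify the limit, note that the fourth central moments of $\Lambda_t(x)$ are $O(t^2)$ for $t\ge1$. For $L\ge1$, the integrand is therefore at most $\min\{1,O((1+s)^2/s^4)\}$, which is integrable. □

For symmetric costs, we can estimate the value for every $L$.

**Theorem 3.** *For symmetric Markovian switching costs and all $L\ge0$,*
$$\sqrt L+M-\sqrt\Delta\ \le\ \sqrt{V(L)}\ \le\ \sqrt L+M+3\sqrt\Delta.$$

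*Proof.* In matrix form, (1) implies $Q\delta Q^{\top}=Q^{\top}$, so $Q$ is symmetric. In the network with conductances $Q(x,y)$, the function $f$ from Lemma 2 is the potential of a unit current. Hence the effective resistances are $2\delta$, and $\sqrt2\,\eta$ is the Gaussian free field pinned at $x_0$.

Take $\eta$ independent of the walk. We use two known results, valid for every finite connected network and $t>0$.

- The vectors $(\Lambda_t(x)+\eta_x^2)_x$ and $((\eta_x+\sqrt t)^2)_x$ have the same law. This is the generalized second Ray–Knight theorem [12].
- The vector $(\sqrt{\Lambda_t(x)})_x$ is stochastically dominated by $((\eta_x+\sqrt t)^+)_x$. This is due to Lupu [14] and Zhai [18, Theorem 3.1].

We apply them as in the cover time estimates of [11, 18]. Let $\xi=\max_x(-\eta_x)\ge0$, which has mean $M$. By domination and (9), $\mathbf{Pr}[\theta\ge t]\ge\mathbf{Pr}[\sqrt L+\xi\ge\sqrt t]$. Thus $V(L)+\Delta\ge\mathbf E[\theta]\ge(\sqrt L+M)^2$, which proves the lower bound.

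At a minimizer $x$ of $\Lambda_t$, we have $\eta_x^2\le\Delta$ with conditional probability at least $1/2$. The identity in law therefore gives
$$\mathbf{Pr}[\theta\ge t]\le2\,\mathbf{Pr}\big[\xi\ge\sqrt t-\sqrt{L+\Delta}\big].$$
Put $a=\sqrt L+\sqrt\Delta+M$. By Gaussian concentration, $\mathbf{Pr}[\sqrt\theta\ge a+u]\le2e^{-u^2/(2\Delta)}$ for $u\ge0$. So $(\sqrt\theta-a)^+$ has second moment at most $4\Delta$, and $\sqrt{\mathbf E[\theta]}\le a+2\sqrt\Delta$. □

We give three examples.

- For uniform costs, $M$ is $\sqrt{B/2}$ times the expected maximum of $N$ independent standard Gaussians. So $M=(1-o(1))\sqrt{B\ln N}$ as $N\to\infty$, and the constant 5 in [7, Corollary 3] cannot be lowered below 2.
- If the advice encodes a number in $[0,B]$ and $\delta(x,y)=|x-y|$, then $\eta$ has Brownian increments. So $M\le\sqrt{2B/\pi}$, regardless of the number of advice bits.
- The costs $\delta(x,y)=(y-x)\bmod N$ are the hitting times of a rotation. Here $V(0)=\Delta=N-1$, while $M^2\sim\frac N2\ln N$. Theorem 3 thus fails without symmetry.

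### 4.2 Comparison of Cover Times

Raising the switching costs cannot help the player. Through Theorem 1, this observation becomes a statement about Markov chains. The *cover-and-return time* is the time needed to visit all states and then return to the start.

**Theorem 4.**

1. *Let two irreducible chains on the same finite set have expected hitting times $H(x,y)\le H'(x,y)$ for all $x,y$. From every start, the expected cover time of the first is at most that of the second.*
2. *Let two connected graphs on the same vertex set have $m$ and $m'$ edges and effective resistances $R\le R'$. From every start, the expected cover-and-return times $C$ and $C'$ of their simple random walks satisfy $C/m\le C'/m'$.*

*Proof.* The first claim follows from Corollary 1, since $V(0)$ is monotone in $\delta$.

For the second, give every edge rate 1, and put
$$\delta(z,x)=\tfrac12\big(R(z,x)+R(x,x_0)-R(z,x_0)\big)\ge0.$$
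The computation in Lemma 1 shows that (1) holds with $\kappa=\mathbf 1_{x_0}$. The switching costs of a sequence $x_0=e^0,\dots,e^T$ sum to $\frac12\big(\sum_tR(e^{t-1},e^t)+R(e^T,x_0)\big)$. So $V(0)$ is monotone in $R$.

Let $J$ be the number of excursions from $x_0$ needed to cover the graph. By Theorem 1, $V(0)=\mathbf E[\ell_\sigma(x_0)]=\mathbf E[J]/\deg(x_0)$. An excursion of the simple random walk takes $2m/\deg(x_0)$ steps in expectation. By Wald's identity, $C=2m\,V(0)$. □

Comparison with uniform costs recovers Matthews' bound [15], by which the expected cover time is at most $(1+\frac12+\dots+\frac1{N-1})\max H$. Since adding edges does not increase resistances, we also obtain the following.

**Corollary 2.** *Adding $k$ edges to a connected graph with $m$ edges multiplies each expected cover-and-return time by at most $1+k/m$. It multiplies the expected cover time, maximized over the start, by at most $2(1+k/m)$.*

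The second statement holds because the maximal cover-and-return time lies between the maximal cover time and twice that time. For $k=1$, Barlow et al. [5] proved a factor of 4.

## 5 Generalization to Unknown Costs

We now remove the knowledge of $L$. As in [7], we use guess-and-double, which costs a constant factor in the regret.

**Lemma 7.** *For Markovian switching costs, there is a player with expected cost at most $C+9M\sqrt C+\beta$ on every sequence. Here $C$ is the cost of the best expert, and $\beta$ depends only on $\delta$.*

*Proof.* If $C\le L$, then `Cover` with budget $L$ pays at most $C+V(L)-L$. Indeed, we may append a request that charges $L-C$ to every expert and apply Theorem 1.

Assign step $t$ to phase $k$, where $k\ge0$ is least such that $\min_x\sum_{s\le t}c^s(x)\le4^k$. In phase $k$, run `Cover` afresh with budget $4^k$. The restart costs at most $\Delta$. The least cost $C_k$ of an expert within the phase is at most $4^k$, and $\sum_kC_k\le C$. If $K$ is the last phase, the total cost is at most
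$$C+\sum_{k=0}^K\big(V(4^k)-4^k+\Delta\big).$$
By Theorem 2, the $k$th summand is at most $\frac94M2^k$ for all large $k$. Since $K=0$ or $2^K<2\sqrt C$, the claim follows. □

For symmetric costs, only the excess of $\mathtt A$ over the optimum matters. We show this by subtracting the work function [9] from the costs.

**Theorem 5.** *Let $\mathtt A$ be an algorithm with constant advice that satisfies Assumption 1 for Markovian $\delta$. There is a randomized algorithm with expected cost at most $C_{\mathtt A}+9M\sqrt{C_{\mathtt A}}+\beta$. If $\delta$ is symmetric, there is one with expected cost at most*
$$C_{\mathtt A}+13M\sqrt{C_{\mathtt A}-\mathrm{Opt}}+\beta.$$
*In both cases, $\beta$ depends only on $\delta$.*

*Proof.* The first claim is Lemma 7. For the second, define $w_0=0$ and
$$w_t(y)=\min_x\big\{w_{t-1}(x)+c^t(x)+\delta(x,y)\big\},\qquad\hat c^t=c^t+w_{t-1}-w_t\ge0.$$
These vectors are known in step $t$, and $|w_t(x)-w_t(y)|\le\delta(x,y)$. The number $w^*=\min_yw_T(y)$ is the least cost of a sequence of experts with a free first choice. By Assumption 1, $w^*\ge\mathrm{Opt}$. By telescoping, the best expert under $\hat c$ has cost at most $C_{\mathtt A}-w^*$.

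For any sequence of experts,
$$\sum_t(c^t-\hat c^t)(e^t)=w_T(e^T)+\sum_{t\ge2}\big(w_{t-1}(e^{t-1})-w_{t-1}(e^t)\big)\le w^*+\Delta+\sum_t\delta(e^{t-1},e^t).$$
Its cost under $(c,\delta)$ thus exceeds its cost under $(\hat c,2\delta)$ by at most $w^*+\Delta$. The costs $2\delta$ are Markovian, with Gaussian maximum $\sqrt2M$. Apply Lemma 7 to $(\hat c,2\delta)$, and note that $9\sqrt2<13$. □

For symmetric $\delta$ and $\gamma$-competitive $\mathtt A$, the randomized algorithm therefore pays at most
$$\gamma\,\mathrm{Opt}+13M\sqrt{(\gamma-1)\mathrm{Opt}}+O(1).\tag{10}$$
In particular, a 1-competitive algorithm with constant advice then yields a 1-competitive randomized algorithm.

## 6 Lower Bounds on the Loss of Any Transformation

A transformation might exploit that $\mathtt A$ is competitive on all inputs, and it need not follow the experts at all. The next construction shows that (10) is nevertheless optimal up to the constant in front of the square root.

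**Theorem 6.** *Let $\delta$ be Markovian and $\gamma\ge1$. There is a task system with a strictly $\gamma$-competitive algorithm using $\lceil\log_2N\rceil$ advice bits such that the following holds.*

1. *Every expert pays at most 1 per step, and switching from $x$ to $y$ costs at most $\delta(x,y)$.*
2. *For every randomized algorithm and every integer $n\ge1$, the supremum of its expected cost over instances with $\mathrm{Opt}=n$ is at least*
$$n+V\big((\gamma-1)n\big)-\Delta.$$

*For $\gamma>1$, this bound is $\gamma n+(2M+o(1))\sqrt{(\gamma-1)n}$ as $n\to\infty$.*

*Proof.* A request is a pair $(k^t,c^t)$ of a positive integer and a vector in $[0,1]^{\mathcal E}$. There is a single answer. We write $n=k^1$ and call $k^{n+1}$ the *key*.

Apart from $s_0$, the states are triples $(I,g,x)$ of a request sequence, an integer *guess*, and an expert. From $s_0$, every state with $|I|=1$ can be reached for free. A change from $(I,g,x)$ to $(I',g,y)$ costs $\delta(x,y)$ if $I'$ extends $I$ by one request. All other changes are infeasible, and a request can be processed only if it is the last entry of $I$. So $I$ always equals the input seen so far, and the guess is fixed in the first step.

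The processing cost in step $t\le n$ is 1. In step $t>n$, it is 0 if $g$ equals the key or if
$$\min_y\sum_{s=n+1}^tc^s(y)>(\gamma-1)n.\tag{11}$$
Otherwise it is $c^t(x)$.

An optimal solution guesses the key and never switches, so $\mathrm{Opt}=\min\{T,n\}$ on an instance of length $T$. Expert $\mathtt A_x$ guesses 0 and stays at $x$, which gives the first property. If $T\le n$, all experts are optimal. Otherwise, consider the last step $t\ge n$ at which (11) fails. An expert attaining the minimum at that step pays at most $n+(\gamma-1)n$ in total. Hence $\mathtt A$ is strictly $\gamma$-competitive.

Now fix a randomized algorithm and $0<\varepsilon<1$. Issue the request $(n,0)$ exactly $n$ times. Choose a key $k$ that the algorithm has guessed with probability at most $\varepsilon$, and continue with requests $(k,c^t)$.

Conditioned on a wrong guess, the algorithm defines a player in the switching game with budget $(\gamma-1)n$. This player pays at most $\Delta$ more than the algorithm pays after step $n$. By Lemma 3 and Theorem 1, some continuation forces a conditional expected cost of at least $V((\gamma-1)n)-\Delta-\varepsilon$ after step $n$. The conditioning event has probability at least $1-\varepsilon$, so letting $\varepsilon\to0$ proves the second property. The asymptotic form follows from Theorem 2. □

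For uniform costs and $N=2^\rho$, this task system satisfies both assumptions of [7]. For $\gamma>1$, every randomized algorithm loses $\Omega(\sqrt{B\rho(\gamma-1)\mathrm{Opt}})$ on instances of arbitrarily large cost, and so none is $\gamma$-competitive. The error term of [7, Theorem 4] can therefore be improved from order $\sqrt{B\rho\gamma\,\mathrm{Opt}}$ to order $\sqrt{B\rho(\gamma-1)\mathrm{Opt}}$, and no further.
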